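# Nested Hedge on a Continuum: The Optimal Constant for Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online optimization with $L$-Lipschitz losses on an arbitrary compact set $S\subset\mathbb R^n$, with no convexity or fatness assumption. Let $w$ be the Gaussian width of $S$ and $D$ its diameter. We give a nested form of the Hedge algorithm whose regret over $T$ rounds is at most $Lw\,(c\sqrt T+2)$, where $c=\min\{1,\ 1/\sqrt2+O((D/w)^{3/10})\}$. The constant $1/\sqrt2$ cannot be improved, so the bound is the continuous counterpart of the sharp bound $\sqrt{(T/2)\log N}$ for $N$ experts. In high dimension, it gives the minimax regret $(1+o(1))L\sqrt{T\log n}$ on the simplex and the $\ell_1$ ball. On the Euclidean ball, we prove a lower bound that matches it within a factor of $1.28$.

## 1. Introduction

In each round $t=1,\dots,T$, a decision maker selects a distribution $x^{(t)}$ on a compact set $S\subset\mathbb R^n$, and is then shown a loss $\ell^{(t)}:S\to\mathbb R$ that is $L$-Lipschitz for the Euclidean norm. Writing $F^{(t)}=\sum_{\tau\le t}\ell^{(\tau)}$, the regret is

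$$R^{(T)}=\sum_{t=1}^T\mathbb E_{s\sim x^{(t)}}[\ell^{(t)}(s)]-\min_{s\in S}F^{(T)}(s).$$

For $N$ actions and losses in $[0,1]$, Hedge guarantees $R^{(T)}\le\sqrt{(T/2)\log N}$, and the constant is asymptotically optimal (Cesa-Bianchi & Lugosi, 2006, Theorems 2.2 and 3.7). Krichene et al. (2015) analyze Hedge on a continuum; see also Maillard & Munos (2010). Their main theorem gives regret $O(\sqrt{T\log T})$ when $S$ is $v$-uniformly fat, meaning that every point lies in a convex subset holding at least a fraction $v$ of the volume. For a known horizon, losses in $[0,M]$ and diameter $D$, their bound is

$$R^{(T)}\le LD+M\sqrt{\tfrac T2\big(n\log T+\log\tfrac1v\big)}.\tag{1}$$

Later work removes the logarithm and the fatness assumption. Chaining gives $O(LD\sqrt{nT})$ (Rakhlin et al., 2015), and can be implemented by a hierarchy of Hedge instances on a tree of covers (Cesa-Bianchi et al., 2017). The majorizing measure bound of Block et al. (2021), combined with the theorem of Talagrand (1987), gives $O(Lw(S)\sqrt T)$ nonconstructively and with an unspecified constant. Here

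$$w(S)=\mathbb E\max_{s\in S}\langle g,s\rangle,\qquad g\sim N(0,I_n),$$

is the Gaussian width, which satisfies $D/\sqrt{2\pi}\le w(S)\le D\sqrt n/2$. Perturbation methods for non-convex losses are studied by Agarwal et al. (2019), Suggala & Netrapalli (2020), Terenin & Negrea (2025) and Charikar et al. (2026).

We determine the best constant in the width bound for sets with $w(S)/D$ large. It is $1/\sqrt2$. For $N$ points at mutual distance one, $w\sim\sqrt{\log N}$, so our bound recovers the discrete bound with its sharp leading constant. Table 1 compares the results.

| Method | Assumptions on $S$ | $R^{(T)}$ |
|---|---|---|
| Hedge (Krichene et al.) | uniformly fat | $O(LD\sqrt{nT\log T})$ |
| Chaining (Rakhlin et al.) | compact | $O(LD\sqrt{nT})$ |
| Majorizing measures (Block et al.) | compact | $O(Lw\sqrt T)$ |
| Nested Hedge (Theorem 1) | compact | $(1+o(1))\,Lw\sqrt{T/2}$ |

*Table 1. Regret bounds for Lipschitz losses. The $o(1)$ term vanishes as $w/D$ and $T$ grow.*

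No argument that uses only the variances or sub-Gaussian tails of loss increments can give a constant below $1$. Indeed, the random losses $L\langle g_t,s\rangle$ satisfy the Lipschitz condition in both of these senses, and they force expected regret $Lw(S)\sqrt T$.

Our gain has the following source. Suppose that two independent samples from a distribution are nearly always at about the same distance $d$. Then the distribution has total variance about $d^2/2$, but a $1$-Lipschitz function has variance at most about $d^2/4$. We construct a potential whose Hessian is a mixture of variances, and show that the distributions in the mixture can be taken to have concentrated distances.

Several ingredients are borrowed. Gaussian smoothing with a variance tied to the remaining time comes from Rakhlin et al. (2012), Abernethy et al. (2014) and Kobzar et al. (2020). For $N$ experts, the heat potential of the last paper gives the constant $1$. The comparison of a soft-minimum Hessian with a Laplacian is the computation of Chatterjee (2005). Our nested potential has the form of the Parisi recursion for spin glasses (Guerra, 2003; Auffinger & Chen, 2015), where small perturbations are also used to regularize overlaps (Ghirlanda & Guerra, 1998). The covariance estimate in Lemma 3 adapts a stochastic localization argument of Eldan (2020).

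Section 2 reduces regret to an inequality on the Hessian of a potential. Section 3 constructs the potential and proves the main theorem. Section 4 gives lower bounds, and Section 5 treats losses whose range $M$ is much smaller than $LD$.

## 2. A General Regret Bound for Smoothed Potentials

Until Theorem 1, the action set is a finite set $A\subset\mathbb R^n$ of diameter at most $1$, and $L=1$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Definition 2.1.** A *potential* is a smooth concave function $\xi:\mathbb R^A\to\mathbb R$ with bounded Hessian, whose gradient is always a probability vector. For $\psi:A\to\mathbb R$, set

$$\mathcal H_f(\psi)=-\langle\psi,\nabla^2\xi(f)\,\psi\rangle .$$

For vector-valued $\psi$, sum this over the coordinates. We write $\mathcal T_f=\mathcal H_f(\mathrm{id})$, where $\mathrm{id}(s)=s$.

**Algorithm 1** (potential $\xi$, scale $\kappa>0$, horizon $T$). In round $t$:

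1. Draw independent $g\sim N(0,I_n)$ and $U,U'$ uniform on $[0,1]$.
2. Set $G(s)=\kappa\langle g,s\rangle$ and $Y=\sqrt T\,(U+U')$.
3. Draw an action from $\nabla\xi\big(F^{(t-1)}+\sqrt{T-t+4/3+Y}\;G\big)$.

The distribution $x^{(t)}$ is the law of this action, averaged over $g,U,U'$.

**Lemma 1.** *Suppose that, for all $f$ and all $1$-Lipschitz $\ell$,*

$$\xi(f)\le\min f+\alpha,\qquad \mathcal H_f(\ell)\le\kappa^2\mathcal T_f+\gamma,\tag{2}$$

*where $\gamma\ge0$. Then Algorithm 1 guarantees*

$$R^{(T)}\le-\mathbb E\,\xi\big((\sqrt T+1)G\big)+\gamma T+\alpha+\tfrac{13}{24}\kappa w(A)+\tfrac19 .$$

*Proof.* Let $W=\kappa w(A)=-\mathbb E\min G$. Fix a round $t$, write $\ell=\ell^{(t)}$, and define

$$u(a,z)=\mathbb E\,\xi\big(F^{(t-1)}+a\ell+\sqrt z\,G\big).$$

Gaussian integration by parts gives $u_z=\frac1{2\sqrt z}\mathbb E\langle\nabla\xi,G\rangle=-\frac{\kappa^2}2\mathbb E\,\mathcal T$. Since $\nabla\xi$ is a probability vector, this and (2) imply

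$$-\frac W{2\sqrt z}\le u_z\le0,\qquad 2u_z-\gamma\le u_{aa}\le0.\tag{3}$$

The function $u$ is concave in $\sqrt z$, and $2\sqrt z(\sqrt{z+1}-\sqrt z)\ge1-\frac1{4z}$. Hence

$$u(0,z+1)\le u(0,z)+u_z(0,z)+\frac W{8z^{3/2}}.\tag{4}$$

Both (3) and (4) also hold for $\bar u(a,z)=\mathbb E\,u(a,z+Y)$, because $Y\ge0$. Averaging over $Y$ turns derivatives in $z$ into differences:

$$\bar u_z(a,z)=T^{-1/2}\,\mathbb E\big[u(a,z+\sqrt TU+\sqrt T)-u(a,z+\sqrt TU)\big],$$

$$\bar u_{azz}(a,z)=T^{-1}\big[u_a(a,z+2\sqrt T)-2u_a(a,z+\sqrt T)+u_a(a,z)\big].$$

The first identity and (3) give $\bar u_{zaa}\ge-(W/\sqrt z+\gamma)/\sqrt T$. The second gives $\bar u_{azz}\le2/T$, since $u_a\in[\min\ell,\max\ell]$.

Now set $z=T-t+1$, and evaluate functions at $(0,z)$ unless indicated. Apply Taylor's formula in $a$, first to $\bar u$ and then to $\bar u_z$:

$$\begin{aligned}
\bar u(1,z)&\ge\bar u+\bar u_a+\int_0^1(1-a)\big(2\bar u_z(a,z)-\gamma\big)\,da\\
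&\ge\bar u+\bar u_a+\bar u_z+\tfrac13\bar u_{az}-\frac W{12\sqrt{Tz}}-\gamma .
\end{aligned}$$

Taylor's formula in $z$ gives

$$\langle\ell,x^{(t)}\rangle=\bar u_a(0,z+\tfrac13)\le\bar u_a+\tfrac13\bar u_{az}+\frac1{9T}.$$

Let $P_t=\mathbb E\,\xi(F^{(t)}+\sqrt{T-t+1+Y}\,G)$, so that $\bar u(1,z)=P_t$ and $\bar u(0,z+1)=P_{t-1}$. Combining the last two displays with (4),

$$\langle\ell,x^{(t)}\rangle\le P_t-P_{t-1}+\frac W{8z^{3/2}}+\frac W{12\sqrt{Tz}}+\gamma+\frac1{9T}.$$

Sum over $t$, using $\sum_{z\le T}z^{-3/2}\le3$ and $\sum_{z\le T}z^{-1/2}\le2\sqrt T$. Jensen's inequality gives $P_T\le\xi(F^{(T)})\le\min F^{(T)}+\alpha$. Finally, $P_0\ge\mathbb E\,\xi((\sqrt T+1)G)$, because $T+1+Y\le(\sqrt T+1)^2$ and $u_z\le0$. □

For a distribution $\pi$ on $A$ and independent $X,X'\sim\pi$, write

$$\operatorname{Var}_\pi(\psi)=\tfrac12\mathbb E\|\psi(X)-\psi(X')\|^2 .$$

The ordinary Hedge potential has $\mathcal H_f(\psi)=\eta\operatorname{Var}_{\nabla\xi(f)}(\psi)$, so it satisfies the Hessian condition in (2) with $\kappa=1$ and $\gamma=0$. Our task is to reach $\kappa^2\approx1/2$.

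## 3. The Optimal Constant in $\mathbb R^n$

### 3.1. The Nested Hedge Potential

Fix a map $\phi:A\to\mathbb R^p$ of constant norm $\|\phi(s)\|=\rho$, learning rates $0<\eta_1\le\dots\le\eta_{K+1}$, and noise levels $\sigma_1,\dots,\sigma_K>0$. With $g\sim N(0,I_p)$, define

$$\xi_K(f)=-\frac1{\eta_{K+1}}\log\frac1{|A|}\sum_{s\in A}e^{-\eta_{K+1}f(s)},$$

$$\xi_{k-1}(f)=-\frac1{\eta_k}\log\mathbb E\,e^{-\eta_k\xi_k(f+\sigma_k\langle g,\phi\rangle)}+\frac{\eta_k\sigma_k^2\rho^2}2,\qquad k=K,\dots,1 .$$

The nested potential is $\xi=\xi_0$. Each level is a Hedge step on the continuum $\mathbb R^p$ with a Gaussian prior.

**Algorithm 2** (nested Hedge with input $f_0=f$).

1. For $k=1,\dots,K$, draw $g_k$ with density proportional to $\exp(-\eta_k\xi_k(f_{k-1}+\sigma_k\langle g_k,\phi\rangle))$ relative to $N(0,I_p)$. Set $f_k=f_{k-1}+\sigma_k\langle g_k,\phi\rangle$.
2. Output $X\in A$ with probability proportional to $\exp(-\eta_{K+1}f_K(X))$.

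Let $\pi_k$ be the law of $X$ given $g_1,\dots,g_k$. Set $V_k(\psi)=\mathbb E\operatorname{Var}_{\pi_k}(\psi)$ for $0\le k\le K$, and $V_{K+1}=0$.

**Lemma 2.** *The function $\xi$ is a potential, $\nabla\xi(f)=\pi_0$, and*

$$\mathcal H_f(\psi)=\sum_{k=1}^{K+1}\eta_k\big(V_{k-1}(\psi)-V_k(\psi)\big)=\eta_1V_0(\psi)+\sum_{k=1}^K(\eta_{k+1}-\eta_k)V_k(\psi).\tag{5}$$

*Moreover, with $\bar\sigma^2=\sum_k\sigma_k^2$,*

$$\mathbb E\min\big(f+\bar\sigma\langle g,\phi\rangle\big)\le\xi(f)\le\min f+\frac{\log|A|}{\eta_{K+1}}.\tag{6}$$

*Proof.* By downward induction, each $\xi_k$ has bounded derivatives of every positive order, which justifies differentiating under the expectation. Let $\mathbb E_k$ and $\operatorname{Cov}_k$ refer to the draw of $g_k$. Then

$$\nabla\xi_{k-1}(f_{k-1})=\mathbb E_k\nabla\xi_k(f_k),$$

$$-\nabla^2\xi_{k-1}(f_{k-1})=-\mathbb E_k\nabla^2\xi_k(f_k)+\eta_k\operatorname{Cov}_k\big(\nabla\xi_k(f_k)\big).$$

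At the last level, the gradient is $\pi_K$ and the negative Hessian is the form $\eta_{K+1}\operatorname{Var}_{\pi_K}$. Hence $\nabla\xi_k(f_k)=\pi_k$ for all $k$. The law of total variance gives the first expression in (5), and summation by parts gives the second. In particular, $\xi$ is concave.

The upper bound in (6) holds for $\xi_K$. It passes from $\xi_k$ to $\xi_{k-1}$ because $\mathbb E\,e^{-\eta_k\sigma_k\langle g,\phi(s)\rangle}=e^{\eta_k^2\sigma_k^2\rho^2/2}$ for each $s$.

For the lower bound, we use Gaussian concentration: a $b$-Lipschitz function $\Xi$ satisfies $\log\mathbb E\,e^{-\eta\Xi(g)}\le-\eta\,\mathbb E\,\Xi(g)+\eta^2b^2/2$ (Boucheron et al., 2013, Theorem 5.5). With $b=\sigma_k\rho$, this gives $\xi_{k-1}(f)\ge\mathbb E\,\xi_k(f+\sigma_k\langle g,\phi\rangle)$. Iterate, and use $\xi_K(f)\ge\min f$. □

The distributions $\pi_k$ need not have concentrated distances. We therefore pass to distributions that lie between consecutive levels. Let $\lambda(\pi)$ be the largest eigenvalue of $\operatorname{Cov}_\pi(\phi)$.

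**Lemma 3.** *For each $k=1,\dots,K$, there is a random distribution $\hat\pi_k$ on $A$ such that*

$$V_k(\psi)\le\mathbb E\operatorname{Var}_{\hat\pi_k}(\psi)\le V_{k-1}(\psi)\quad\text{for all }\psi,\tag{7}$$

*and*

$$\sum_{k=1}^K\sigma_k^2\eta_k^3\,\mathbb E\,\lambda(\hat\pi_k)^2\le\mathcal H_f(\phi).\tag{8}$$

*Proof.* Condition on $g_1,\dots,g_{k-1}$. Realize $g_k$ as the endpoint of a path $(B_\tau)_{\tau\in[0,1]}$ whose density relative to Wiener measure is proportional to

$$\exp\big(-\eta_k\xi_k(f_{k-1}+\sigma_k\langle B_1,\phi\rangle)\big).$$

Let $\pi_{k,\tau}$ be the law of $X$ given also the path up to time $\tau$. Define $\hat\pi_k=\pi_{k,\tau}$ with $\tau$ uniform and independent. Since $\pi_{k,0}=\pi_{k-1}$ and $\pi_{k,1}=\pi_k$, the law of total variance gives (7).

Given the path up to time $\tau<1$, the rest of the procedure is again Algorithm 2. Its input is $f_{k-1}+\sigma_k\langle B_\tau,\phi\rangle$, its rates are $\eta_k,\dots,\eta_{K+1}$, and its noise levels are $\sigma_k\sqrt{1-\tau},\sigma_{k+1},\dots,\sigma_K$. Let $\mathcal H^\tau$ be the corresponding Hessian form.

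The bounded martingale $m_\tau=\mathbb E_{\pi_{k,\tau}}\phi$ is therefore a smooth function of $(\tau,B_\tau)$ for $\tau<1$. Let $J_\tau$ be its Jacobian in $B_\tau$. For every unit vector $e$, Lemma 2 gives

$$-\langle e,J_\tau e\rangle=\sigma_k\mathcal H^\tau(\langle e,\phi\rangle)\ge\sigma_k\eta_k\operatorname{Var}_{\pi_{k,\tau}}(\langle e,\phi\rangle).$$

Thus $\|J_\tau\|_{\rm HS}\ge\sigma_k\eta_k\lambda(\pi_{k,\tau})$.

Quadratic variation is unchanged by an equivalent change of measure. By Itô's formula, the total quadratic variation of $m$ is therefore $\int\|J_\tau\|_{\rm HS}^2\,d\tau$. Removing the conditioning,

$$V_{k-1}(\phi)-V_k(\phi)=\mathbb E\|m_1-m_0\|^2\ge\mathbb E\int_0^1\|J_\tau\|^2_{\rm HS}\,d\tau\ge\sigma_k^2\eta_k^2\,\mathbb E\,\lambda(\hat\pi_k)^2 .$$

Multiply by $\eta_k$, sum over $k$, and use the first expression in (5). □

### 3.2. The Variance of a Lipschitz Function

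In this subsection, $X,X'$ are independent with an arbitrary law $\pi$ on $A$, and $d=\|X-X'\|$. We write $\operatorname{sd}$ for standard deviation.

**Lemma 4.** *Every $1$-Lipschitz $\ell$ satisfies $\operatorname{sd}(\ell(X))\le\frac12\mathbb Ed+4\operatorname{sd}(d)$.*

*Proof.* Put $\mu=\mathbb Ed$, $\beta=\operatorname{sd}(d)$, $Z=\ell(X)$ and $Z'=\ell(X')$. We may assume that $0$ is a median of $Z$. Let $\tilde Z,\tilde Z'$ be these variables clipped to $[-\mu,\mu]$. Pointwise,

$$(Z-Z'-\mu)_+^2\ge(Z-\mu)_+^2\,\mathbf 1_{Z'\le0}+(-Z'-\mu)_+^2\,\mathbf 1_{Z\ge0}.$$

Taking expectations and using $|Z-Z'|\le d$, we get

$$\mathbb E(Z-\tilde Z)^2\le\mathbb E(|Z-Z'|-\mu)_+^2\le\beta^2.$$

Let $\Delta=|\tilde Z-\tilde Z'|$ and $y=(\mathbb E\Delta^2)^{1/2}=\sqrt2\operatorname{sd}(\tilde Z)$. By independence,

$$\mathbb E\Delta^4=2\,\mathbb E(\tilde Z-\mathbb E\tilde Z)^4+6\operatorname{Var}(\tilde Z)^2\ge2y^4 .$$

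Since $\Delta\le\min(2\mu,d)$, we also have $\Delta^4\le\mu^2\Delta^2+6\mu^2\Delta(d-\mu)_+$. By Cauchy–Schwarz, $2y^4\le\mu^2y^2+6\mu^2y\beta$. If $y>\mu/\sqrt2$, then $\mu>0$ and

$$2\mu^2\big(y-\mu/\sqrt2\big)\le2y\big(y^2-\mu^2/2\big)\le6\mu^2\beta .$$

So $y\le\mu/\sqrt2+3\beta$ in all cases, and $\operatorname{sd}(Z)\le y/\sqrt2+\beta\le\mu/2+4\beta$. □

We now choose $\phi$ so that $\lambda(\pi)$ controls the fluctuations of $d$ at every scale.

**Lemma 5.** *There is a $1$-Lipschitz map $\phi:A\to\mathbb R^p$ of constant norm such that, for all $\pi$, all $1$-Lipschitz $\ell$ and all $\theta\in(0,1]$,*

$$\operatorname{Var}_\pi(\ell)\le\frac{1+\theta}2\operatorname{Var}_\pi(\mathrm{id})+\frac C\theta\,\lambda(\pi)^{4/5}.$$

*Proof.* For $j\ge0$, let $r_j=4^{-j}$ and $a_j=2^{-j-1}r_j^2$. The Gaussian kernel is positive definite, so there are unit vectors $\phi_j(s)$ with

$$\langle\phi_j(s),\phi_j(s')\rangle=e^{-\|s-s'\|^2/(2r_j^2)}.$$

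Let $\phi=\bigoplus_j\sqrt{a_j}\,\phi_j$, and identify the span of $\phi(A)$ with $\mathbb R^p$. This map has constant norm at most $1$. It is $1$-Lipschitz because $2(1-e^{-x/2})\le x$ and $\sum_ja_j/r_j^2=1$.

Write $\lambda=\lambda(\pi)\le1$. For fixed $s'$, the variable $\sqrt{a_j}\langle\phi_j(X),\phi_j(s')\rangle$ is a linear functional of $\phi(X)$ of norm at most $1$, so its variance is at most $\lambda$. The Efron–Stein inequality bounds the variance of a function of $(X,X')$ by the sum of its two expected conditional variances. Hence

$$\operatorname{Var}\big(e^{-d^2/(2r_j^2)}\big)\le2\lambda/a_j .$$

For $J\ge0$, let $h_J(x)=-\sum_{j<J}r_je^{-x^2/(2r_j^2)}$. By the triangle inequality,

$$\operatorname{sd}(h_J(d))\le2\sqrt\lambda\sum_{j<J}2^{j/2}\le5\sqrt\lambda\,r_J^{-1/4}.$$

Every summand of $h_J$ is nondecreasing on $[0,1]$, and the $j$th has derivative at least $\frac14e^{-1/32}>\frac15$ on $[r_{j+1},r_j]$. So $\max(d,r_J)$ is a $5$-Lipschitz function of $h_J(d)$, and

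$$\operatorname{sd}(d)\le r_J+25\sqrt\lambda\,r_J^{-1/4}.$$

Choose $J$ with $\lambda^{2/5}/4<r_J\le\lambda^{2/5}$, or let $J\to\infty$ if $\lambda=0$. This gives $\operatorname{sd}(d)\le37\lambda^{2/5}$. To finish, square Lemma 4, using $(a+b)^2\le(1+\theta)a^2+2b^2/\theta$ and $(\mathbb Ed)^2\le\mathbb Ed^2=2\operatorname{Var}_\pi(\mathrm{id})$. □

### 3.3. Regret on Compact Sets

**Lemma 6.** *Take $\phi$ from Lemma 5. Given $\theta\in(0,1]$ and $\eta,\sigma>0$, set*

$$\eta_k=\eta(1+\theta)^{k-1},\qquad\sigma_k^2=\sigma^2\theta\,(1+\theta)^{-(k-1)/4}.$$

*For every depth $K$, we have $\bar\sigma^2\le C\sigma^2$, and for all $f$ and all $1$-Lipschitz $\ell$,*

$$\mathcal H_f(\ell)\le\big(\tfrac12+3\theta\big)\mathcal T_f+\eta+C(\theta^7\eta\sigma^4)^{-1/3}.$$

*Proof.* Summing geometric series gives $\bar\sigma^2\le C\sigma^2$ and

$$\Sigma:=\sum_{k=1}^K\eta_k^{-1/3}\sigma_k^{-4/3}=(\theta^2\eta\sigma^4)^{-1/3}\sum_{k=1}^K(1+\theta)^{-(k-1)/6}\le C(\theta^5\eta\sigma^4)^{-1/3}.$$

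Let $\Lambda_k=\mathbb E\,\lambda(\hat\pi_k)^2$. Apply Lemma 5 to $\hat\pi_k$, and use (7) and Jensen's inequality:

$$V_k(\ell)\le\frac{1+\theta}2V_{k-1}(\mathrm{id})+\frac C\theta\Lambda_k^{2/5}.$$

Since $\eta_{k+1}-\eta_k=\theta\eta_k$ and $V_0(\ell)\le1$, identity (5) yields

$$\mathcal H_f(\ell)\le\eta+\frac{1+\theta}2\,\theta\sum_{k=1}^K\eta_kV_{k-1}(\mathrm{id})+C\sum_{k=1}^K\eta_k\Lambda_k^{2/5}.\tag{9}$$

For the first sum, shift the index and use (5) again:

$$\theta\sum_{k=1}^K\eta_kV_{k-1}(\mathrm{id})=\theta\eta V_0(\mathrm{id})+(1+\theta)\,\theta\sum_{k=1}^{K-1}\eta_kV_k(\mathrm{id})\le(1+\theta)\mathcal T_f .$$

For the second sum, (5) gives $\mathcal H_f(\phi)\le\mathcal T_f$ because $\phi$ is $1$-Lipschitz. By Hölder's inequality, (8) and Young's inequality,

$$C\sum_k\eta_k\Lambda_k^{2/5}\le C\Big(\sum_k\sigma_k^2\eta_k^3\Lambda_k\Big)^{2/5}\Sigma^{3/5}\le C\,\mathcal T_f^{2/5}\Sigma^{3/5}\le\theta\mathcal T_f+C\theta^{-2/3}\Sigma .$$

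Substitute both estimates in (9), and note that $(1+\theta)^2/2+\theta\le\frac12+3\theta$. □

The bound does not depend on $K$. We can thus make the last learning rate arbitrarily large, which removes the dependence on $|A|$.

**Theorem 1** (Nested Hedge on compact sets)**.** *There is an absolute constant $C_0$ with the following property. Let $S\subset\mathbb R^n$ be compact, with diameter $D>0$ and Gaussian width $w$. For every $T\ge1$, Algorithm 1 with a suitable nested Hedge potential on a finite net of $S$ guarantees, for all $L$-Lipschitz losses,*

$$R^{(T)}\le Lw\,\big(c\sqrt T+2\big),\qquad c=\min\Big\{1,\ \frac1{\sqrt2}+C_0\Big(\frac Dw\Big)^{3/10}\Big\}.$$

*Proof.* By rescaling, assume $L=D=1$. Let $A\subset S$ be a finite net of radius $w/(20T)$. Restricting the comparator to $A$ costs at most $w/20$, and $w(A)\le w$. In both cases below, we choose the last learning rate so that $\alpha=\log|A|/\eta_{K+1}\le w/20$. Since $1\le\sqrt{2\pi}\,w$ and

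$$\tfrac{13}{24}+\tfrac{\sqrt{2\pi}}9+\tfrac1{20}+\tfrac1{20}<1,$$

Lemma 1 gives, whenever $\kappa\le1$,

$$R^{(T)}\le-\mathbb E\,\xi\big((\sqrt T+1)G\big)+\gamma T+w.\tag{10}$$

If $c=1$, take $K=0$, $\kappa=1$ and $\gamma=0$. By (6), the first term of (10) is at most $w(\sqrt T+1)$, and the claim follows.

Suppose $c<1$. We may take $C_0\ge1$, so that $w>1$. Apply Lemma 6 with $K$ large and

$$\theta=w^{-3/10},\qquad\eta=\theta w/\sqrt T,\qquad\sigma^2=\theta T .$$

Then $\theta^7\eta\sigma^4=T^{3/2}/w^2$, so (2) holds with $\kappa^2=\frac12+3\theta$ and

$$\gamma T=(\theta w+Cw^{2/3})\sqrt T\le C_1\theta w\sqrt T .$$

By (6) and symmetry, the first term of (10) is at most the expected maximum of $(\sqrt T+1)G+\bar\sigma\langle g',\phi\rangle$, where $g'$ is an independent standard Gaussian vector. The increments of this process have variance at most $(\kappa^2(\sqrt T+1)^2+\bar\sigma^2)\|s-s'\|^2$. The Sudakov–Fernique inequality states that a centered Gaussian process with smaller increment variances has a smaller expected maximum (see Chatterjee, 2005). Hence

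$$-\mathbb E\,\xi\big((\sqrt T+1)G\big)\le\kappa'w(\sqrt T+1),\qquad\kappa':=\sqrt{\kappa^2+\bar\sigma^2/T}\le\frac1{\sqrt2}+C_2\theta .$$

The constants $C_1,C_2$ are absolute. Take $C_0\ge C_1+C_2$. Then $\kappa\le\kappa'\le c<1$, and (10) gives $R^{(T)}\le cw\sqrt T+2w$. □

Substituting $w\le D\sqrt n/2$ gives a bound in terms of the dimension.

**Corollary 1.** *On every compact $S\subset\mathbb R^n$, the same algorithm guarantees*

$$R^{(T)}\le\big(1+Cn^{-3/20}+CT^{-1/2}\big)\,LD\sqrt{nT/8}.$$

Up to an additive constant, a Lipschitz loss takes values in $[0,LD]$. With $M=LD$, Corollary 1 replaces $n\log T+\log(1/v)$ in (1) by $(\frac14+o(1))n$.

**Remark 1.** The proof uses only a finite net and never uses $n$. Theorem 1 therefore holds for compact subsets of Hilbert space, with $w$ the supremum of the widths of finite subsets. If the horizon is unknown, restarting on epochs of doubling length gives $R^{(t)}\le CLw\sqrt t$ for all $t$.

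## 4. Lower Bounds

Let $\mathcal R_T(S)$ be the minimax regret against $1$-Lipschitz losses. For $L$-Lipschitz losses it is multiplied by $L$.

Let $E(b,T)$ be the expected maximum of $b$ independent simple random walks at time $T$. We will use

$$E(b,T)\ge(1-o(1))\sqrt{2T\log b}\qquad\text{as }b\to\infty,\ T/\log b\to\infty.\tag{11}$$

Indeed, by the moderate deviation principle (Dembo & Zeitouni, 1998, Theorem 3.7.1), each walk exceeds $(1-\epsilon)\sqrt{2T\log b}$ with probability $b^{-(1-\epsilon)^2+o(1)}$. So some walk does with probability tending to one. The negative part of the maximum has expectation at most $\sqrt T$.

**Lemma 7.** *Suppose $S$ contains points indexed by $\{1,\dots,b\}^k$, such that two points whose indices first differ in position $j$ are at distance at least $\delta_j>0$. If $T_1+\dots+T_k\le T$, then*

$$\mathcal R_T(S)\ge\tfrac12\sum_{j=1}^k\delta_jE(b,T_j).$$

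*Proof.* The adversary plays $k$ phases of lengths $T_1,\dots,T_k$, followed by zero losses. At the start of phase $j$, the first $j-1$ digits have been fixed. Call the points with this prefix active.

In each round of phase $j$, draw independent signs $\varepsilon_1,\dots,\varepsilon_b$, and give loss $\delta_j\varepsilon_i/2$ to the active points whose $j$th digit is $i$. This function is $1$-Lipschitz, so it has a $1$-Lipschitz extension to $S$. Choose opposite extensions for opposite sign vectors. Every point then has conditional expected loss zero, and so does the decision maker.

At the end of the phase, fix the $j$th digit to the value with the least loss in that phase. The point that remains after $k$ phases has expected cumulative loss $-\frac12\sum_j\delta_jE(b,T_j)$. □

**Theorem 2** (Exact minimax regret)**.** *Let $P$ consist of $N$ unit vectors with pairwise inner products at most $o(1)$, and let $S$ be compact with $P\subset S\subset\operatorname{conv}(P\cup-P)$. As $N\to\infty$ and $T/\log N\to\infty$,*

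$$\mathcal R_T(S)=(1+o(1))\sqrt{T\log N}=(1+o(1))\,w(S)\sqrt{T/2}.$$

*In particular, the constant $1/\sqrt2$ in Theorem 1 cannot be lowered.*

*Proof.* Lemma 7 with $k=1$, $b=N$ and $\delta_1=\sqrt2-o(1)$, together with (11), gives $\mathcal R_T(S)\ge(1-o(1))\sqrt{T\log N}$. By Theorem 1, this forces $w(S)\to\infty$. Since $D\le2$, Theorem 1 then gives $\mathcal R_T(S)\le(1+o(1))w(S)\sqrt{T/2}$. Finally, $w(S)\le\sqrt{2\log(2N)}$. □

Taking $P$ to be the standard basis covers the $\ell_1$ ball and the probability simplex. It also covers non-convex sets such as portfolios with a limit on the number of assets held.

Some correction term in Theorem 1 is necessary. On a segment, linear losses with random signs force regret $(1-o(1))D\sqrt{T/(2\pi)}=(1-o(1))w\sqrt T$, so the value $c=1$ is attained.

**Theorem 3** (Euclidean ball)**.** *Let $B^n$ be the unit ball. As $n\to\infty$ and $T/n\to\infty$,*

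$$\sqrt{1-\log2}-o(1)\le\frac{\mathcal R_T(B^n)}{\sqrt{nT}}\le\frac1{\sqrt2}+o(1).$$

*Proof.* The upper bound is Corollary 1. For the lower bound, we apply Lemma 7 with separations that increase from phase to phase.

Fix $\epsilon>0$ and $k$. Let $b=\lfloor e^{\epsilon(n-1)}\rfloor$, and define $\vartheta_j\in(0,\pi/2)$ and $\delta_j>0$ by

$$\sin\vartheta_j=e^{-(k-j+2)\epsilon},\qquad\delta_j^2=2(1-\cos\vartheta_j).$$

A spherical cap of angle $\vartheta\le\pi/2$ has measure proportional to $\int_0^{\sin\vartheta}x^{n-2}(1-x^2)^{-1/2}dx$. Substituting $x=y\sin\vartheta$ shows that its normalized measure is at most $\sin^{n-1}\vartheta$.

Place the $b^k$ points on the unit sphere one at a time. For each $j$, a new point must avoid at most $b^{k-j+1}$ caps of angle $\vartheta_j$. The excluded measure is at most $ke^{-\epsilon(n-1)}$, which is less than $1$ for large $n$. So the points required by Lemma 7 exist.

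With $T_j=\lfloor T\delta_j^2/\sum_i\delta_i^2\rfloor$, Lemma 7 and (11) give

$$\frac{\mathcal R_T(B^n)^2}{nT}\ge(1-o(1))\,\frac\epsilon2\sum_{j=1}^k\delta_j^2=(1-o(1))\,\epsilon\sum_{i=2}^{k+1}\Big(1-\sqrt{1-e^{-2i\epsilon}}\Big).$$

Let $k\to\infty$ and then $\epsilon\to0$. The Riemann sum converges to

$$\int_0^\infty\Big(1-\sqrt{1-e^{-2x}}\Big)dx=\int_0^1\frac y{1+y}\,dy=1-\log2 .\qquad\square$$

**Remark 2.** The two constants are $0.553\ldots$ and $0.707\ldots$, and their gap mirrors a classical one for spherical codes. The greedy construction gives $e^{xn}$ points a squared separation of about $2(1-\sqrt{1-e^{-2x}})$. The upper bound of Rankin (1955) is about $2e^{-2x}$, and putting it in the integral above would give exactly $1/2$.

## 5. Bounded Losses and Finite Covers

The bound (1) benefits from a range $M$ much smaller than $LD$. A cover whose size does not depend on $T$ preserves this benefit.

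**Corollary 2.** *Let $S\subset\mathbb R^n$ be compact. For $L$-Lipschitz losses with values in $[0,M]$, there is an algorithm with*

$$R^{(T)}\le M\sqrt{\tfrac T2\,n\log\big(1+\tfrac{2LD}M\big)}+M\sqrt n\,(\sqrt T+2).$$

*Proof.* By a volume comparison, $S$ is covered by $N\le(1+2LD/M)^n$ closed balls of radius $M/L$. The intersection of $S$ with each ball has width at most $M\sqrt n/L$, so Theorem 1 gives regret at most $M\sqrt n(\sqrt T+2)$ on it. Aggregate these $N$ algorithms by discrete Hedge applied to their expected losses. This adds at most $M\sqrt{(T/2)\log N}$. □

## 6. Concluding Remarks

The Gaussian width plays the role of $\sqrt{\log N}$ for Lipschitz losses on a continuum, including in the leading constant. Regret $(1+o(1))Lw\sqrt{T/2}$ is achievable on every compact set with $w/D$ large, and is minimax optimal on the simplex and the $\ell_1$ ball.

The algorithm works on a fine net, and we make no claim of computational efficiency. We have not optimized $C_0$, so the gain from $1$ to $1/\sqrt2$ is asymptotic in $w/D$. Three questions remain open: the true order of the correction term, the exact constant on the Euclidean ball, and whether $1/\sqrt2$ can be reached with few calls to a sampling or optimization oracle.
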